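# The Probability Transformations without Spurious Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

The escort transform was introduced because policy gradient with the softmax can stall near suboptimal corners. That comparison concerns tabular policies, for which both transformations eventually succeed. With fewer features than actions, the transformation decides whether the best representable policy is reached at all. We classify the probability transformations whose expected reward has no spurious local maximum for any linear features and any reward. Under a mild regularity condition there are only two families: the escort transform with exponent $p=2$, up to an affine layer and a merging of outcomes, and the direct parameterization rescaled along rays. Among entrywise transformations only the square survives, and for every other locally Lipschitz one, finding the best norm-bounded policy is NP-hard. For the square, perturbed policy gradient finds the best policy in the class from polynomially many trajectories, in any finite MDP with exploring starts, per-state weights and arbitrary action features. No realizability is assumed, and the bound does not depend on the number of actions. For cross entropy, the analogous requirement singles out the softmax.

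## 1 Introduction

A policy or classifier ends with a map from real vectors to distributions. Mei et al. [17] asked which map this should be. They showed that the softmax creates "gravity wells" for policy gradient, and proposed the escort transform $\pi_\theta(a)\propto|\theta(a)|^p$ instead. Later work proved that the softmax can need exponential time [12], and analyzed further transformations and update rules [10, 14, 16].

These convergence guarantees are tabular. In that setting a slow transformation can be repaired by changing the optimizer, for example to the natural gradient [1]. In practice, a hidden vector of dimension $d$ often feeds a linear layer with $K\gg d$ outputs. The expected reward can then have spurious local maxima, which no preconditioner removes. Existing guarantees avoid them by relating the features to the rewards, through small transfer error [1], closure under policy improvement [3], linear value functions [5], or preservation of the reward ordering [15].

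We ask which transformations need no such assumption, and call them *trap-free*. Our main result classifies them. We assume no formula, symmetry or monotonicity, only continuity and smoothness with full rank on one open set. The absence of traps then forces the transformation to be either *quadratic* or *radial*. The first family is the escort transform with $p=2$. The second is essentially the direct parameterization. Every other escort exponent fails, as does every continuous relaxation of the argmax.

Next we turn to computation. For $p=2$ we prove a second-order Łojasiewicz inequality whose coefficient does not depend on the policy. It gives global convergence to the best policy in the class, however poorly the features fit the rewards. For the other entrywise transformations we prove NP-hardness.

Finally we identify two advantages that the softmax keeps. A trap-free transformation can concentrate on only about $d$ different actions, whereas the softmax can concentrate on each of the $K$. Also, the softmax is the only positive entrywise transformation without traps for cross entropy.

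## 2 Illustrating Traps under Function Approximation

Let $\Delta_K$ be the simplex on $K$ actions. A *probability transformation* is a continuous map $f:\Omega\to\Delta_K$, where $\Omega=\mathbb R^m\setminus Z$ and $Z$ is empty or an affine subspace of codimension at least two. For the escort transform, $Z=\{0\}$.

A single-state instance consists of features $\Phi\in\mathbb R^{m\times d}$, fixed reference logits $b\in\mathbb R^m$, and rewards $r\in[0,1]^K$. The policy and objective are
$$\pi_w=f(b+\Phi w),\qquad J(w)=\pi_w^\top r .$$

**Definition 1** (Trap). *A trap of $J$ is a closed ball $C\subset\mathbb R^d$ on which $J$ is defined and*
$$\max_{\partial C}J<\max_C J<\sup J .$$
*A transformation is trap-free if no instance has a trap.*

A continuous ascent path that starts near the maximizer in $C$ never leaves $C$. This applies to the gradient flow and to its normalized and natural versions. Traps also survive small changes of $b$, $\Phi$ and $r$.

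**Illustration** Call $f:\mathbb R^K\to\Delta_K$ a *soft maximum* if $f_a(\theta)\to0$ uniformly as $\max_{a'}\theta(a')-\theta(a)\to\infty$. Examples are the softmax, sparsemax, entmax and multinomial probit.

Take $K\ge4$ and one feature, with logits $\theta(a)=\tau\,(aw-a^2/2)$ for a large $\tau$. At $w=a$, action $a$ leads every other action by at least $\tau/2$, so it is played almost deterministically. Give action 2 reward $\epsilon/2$, action 4 reward $1$, and the others reward $0$. Action 4 trails by at least $\tau/2$ throughout $[1,3]$. Hence $[1,3]$ is a trap on which $J\le\epsilon$, although $J(4)\ge1-\epsilon$.

The escort transform with $p=2$ behaves differently. It maps a line of logits into a possibly degenerate ellipse, and a linear function has no spurious peak on an ellipse.

**Existing observations of local optima** Many local optima are known to arise when a nonconvex loss is summed over examples [2], including the softmax expected reward summed over states [4]. The trap above has a single state, so it comes from the transformation alone.

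## 3 Classification of Trap-free Transformations

Call $f$ *regular* if on some nonempty open set it is smooth and its Jacobian has rank $K-1$. All transformations named above are regular.

**Definition 2.** *A transformation is **quadratic** if $f_a=q_a/\sum_{a'}q_{a'}$ for nonnegative polynomials $q_a$ of degree at most two. It is **radial** if*
$$f(\theta)=o+s(\theta)L(\theta)$$
*for a vector $o$ with $\mathbf 1^\top o=1$, an affine map $L$ with $\mathbf 1^\top L=0$, and a scalar function $s$.*

A nonnegative quadratic is a sum of squares of affine functions. A quadratic transformation is therefore an affine layer, followed by the escort transform with $p=2$, followed by a merging of outcomes.

A radial transformation moves the policy linearly away from $o$ and rescales it to stay in the simplex. One example is $\pi(a)\propto\theta(a)+\log\sum_{a'}e^{-\theta(a')}$.

We say that $f$ has *thin fibers* if each set $f^{-1}(\pi)$ is avoided by a dense set of lines.

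**Theorem 1** (Classification). *Let $K\ge5$ and let $f$ be regular.*

*(a) If $f$ is trap-free, then it is quadratic or radial.*

*(b) Every quadratic transformation is trap-free.*

*(c) A radial $f$ with thin fibers is trap-free if and only if, up to the sign of $L$, we have $s>0$ and $1/s$ convex on $\Omega\setminus\{L=0\}$.*

Convexity in (c) means Jensen's inequality for all collinear triples in that set.

Most proposed alternatives to the softmax are *entrywise*, meaning $f_a(\theta)=g(\theta(a))/\sum_{a'}g(\theta(a'))$ wherever the denominator is positive. For these no regularity is needed.

**Theorem 2** (Entrywise transformations). *Let $K\ge4$, and let $g:\mathbb R\to[0,\infty)$ be continuous and not identically zero. The entrywise transformation is trap-free if and only if $g(z)=c_1(z-z_0)^2+c_0$ for some $z_0\in\mathbb R$ and $c_0,c_1\ge0$.*

**Remark 1.** *The tabular bounds of [17] make $p$ a trade-off between initialization and the number of actions. With features, only $p=2$ is safe. Theorem 2 also excludes every nonconstant monotone $g$.*

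The classification shows what the absence of traps costs.

**Corollary 1** (Capacity). *If $K\ge5$ and $f$ is regular and trap-free, then for any $d$ features,*
$$\sum_{a=1}^K\sup_w\pi_w(a)\le d+2 .$$

In the illustration this sum approaches $K$ with $d=1$. Traps are therefore unavoidable for any regular transformation that lets a narrow layer select among many actions.

**Planarity: an underlying explanation** The proofs start from one geometric fact.

**Lemma 1** (Planarity). *A trap-free transformation maps each line into an affine plane. Equivalently, the image of each line spans a linear space of dimension at most three.*

Planarity is a strong constraint. Two derivatives at one point determine the plane that contains the image of a whole line. Comparing different lines then determines $f$ everywhere, unless the planes share a common point. The exception gives the radial family.

**Relationship to projective geometry** Kuiper [9] and Little and Pohl [13] studied compact manifolds on which linear functions have no spurious maxima. They showed that those of maximal codimension are Veronese varieties, which are parameterized by quadratics. Segre [21] studied surfaces with many plane curves. Petrushchenko and Timorin [20] classified the smooth maps from a plane to projective 3-space that send lines to plane curves. Their list contains quadratic maps, radial maps (called co-trivial there), and certain cubic maps. Our proof borrows this viewpoint but does not use these results. It applies in any input dimension and needs smoothness on only one open set. The cubic case disappears because probabilities are bounded.

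## 4 Escort Transform for Policy Gradient with Features

Consider an MDP with $S$ states, a finite action set, rewards in $[0,1]$, and horizon $H=1/(1-\gamma)$. The initial distribution $\mu$ satisfies $\mu_{\min}=\min_s\mu(s)>0$. Given arbitrary features $\phi(s,a)\in\mathbb R^d$, let
$$\pi_w(a|s)\propto\langle w_s,\phi(s,a)\rangle^2,\qquad J(w)=V^{\pi_w}(\mu).$$
Each state has its own vector $w_s$. This models an expressive network followed by a fixed narrow output layer. Reference logits can be included as one more feature.

We assume $\sum_a\phi(s,a)\phi(s,a)^\top=I$ for each $s$. This is a choice of coordinates on the span of the features, and it leaves the policy class unchanged. Performance is measured against the best policy in the class:
$$\operatorname{gap}(w)=\max_s\Big[\sup_{w'}V^{\pi_{w'}}(s)-V^{\pi_w}(s)\Big].$$

**Theorem 3** (One state). *Let $S=1$, let $w_0$ be uniform on the unit sphere, and let $w_{t+1}=w_t+\frac14\|w_t\|^2\nabla J(w_t)$. For any features and rewards, with probability at least $1-\delta$,*
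$$\operatorname{gap}(w_t)\le\frac{3\log(d/\delta^2)}{2t}\qquad\text{for all }t\ge1 .$$

Here $J$ is a Rayleigh quotient, as in Lasserre's use of squared densities [11], and the update is a shifted power method [8]. For general MDPs the following inequality replaces this structure.

**Lemma 2** (Uniform second-order Łojasiewicz). *If $\|w_s\|=1$ for all $s$, then*
$$\operatorname{gap}(w)\le\frac{H}{2\mu_{\min}}\Big[\lambda_{\max}\big(\nabla^2J(w)\big)+8H\,\|\nabla J(w)\|\Big].$$

The non-uniform coefficient of [17] contains the probability of an optimal action. The coefficient here involves neither the policy nor an approximation error.

*Perturbed escort policy gradient* runs $M$ epochs. Each epoch does three things:

1. It normalizes every $w_s$.
2. It adds to $w$ a uniform vector from the ball of radius $r_0$.
3. It takes $T$ constant-size ascent steps, each averaging $N$ REINFORCE estimates.

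The output is the starting point of a uniformly random epoch.

**Theorem 4** (General MDPs). *For $\epsilon,\delta\in(0,1)$ and any initialization with nonzero blocks, the algorithm with the parameters of Appendix B.3 returns $w$ with $\operatorname{gap}(w)\le\epsilon$ with probability at least $1-\delta$. It uses $\operatorname{poly}(S,d,H,1/\mu_{\min},1/\epsilon,1/\delta)$ trajectories, independently of the number of actions.*

For other entrywise transformations, the difficulty is not specific to gradient methods.

**Theorem 5** (Hardness). *Consider single-state instances with rational data.*

*(a) Fix a locally Lipschitz $g\ge0$ that is not a polynomial of degree at most two. It is NP-hard to find $w$ in the unit ball with $J(w)\ge\max_{\|w'\|\le1}J(w')-1/K$.*

*(b) For the softmax and any fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $\sup J\ge1-\epsilon$ from $\sup J\le\epsilon$, even when $b=0$.*

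For quadratic $g$, problem (a) reduces by bisection to trust-region subproblems. The closest precedent is the hardness of matrix $p$-norms [6], which corresponds to powers $g(z)=|z|^p$.

## 5 Softmax Transform for Cross Entropy

In classification, one vector $w$ is shared by all examples $(b_i,\Phi_i,y_i)$. The objective is the log-likelihood $\sum_i\log f_{y_i}(b_i+\Phi_iw)$.

**Theorem 6.** *Let $f$ be continuous and strictly positive on $\mathbb R^m$. No data set gives the log-likelihood a trap if and only if every $f_a$ is log-concave. For an entrywise transformation with $K\ge2$, this holds if and only if $g(z)=ce^{\tau z}$.*

This is a converse to the matching-loss theory, in the spirit of [2]. Together with Theorem 2, it shows that no nonconstant positive entrywise transformation is safe for both objectives.

**Remark 2.** *The proof also shows that, under unrestricted weight sharing across states, the expected reward has traps for every nonconstant transformation. Theorem 4 therefore needs some restriction on sharing.*

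## 6 Conclusion and Future Work

Requiring that the expected reward have no traps leaves two families of transformations, and only the square among entrywise ones. The square gives global convergence without realizability, at the cost in Corollary 1.

Theorem 1 does not treat $K\le4$, and it does not say which radial maps without thin fibers are trap-free. We have not optimized the polynomial in Theorem 4. A natural next question is how deep the traps must become as the capacity grows beyond $d+2$.

# Appendix

Appendices A, B and C contain the proofs for Sections 3, 4 and 5. "Generic" means outside the zero set of some nonzero polynomial, and "span" means linear span. Since $\mathbf 1^\top f=1$, shifting and positively rescaling $r$ preserves traps. We may therefore use any $r\in\mathbb R^K$ when constructing one.

## A Proofs for Section 3 (Classification)

### A.1 Planarity

*Proof of Lemma 1.* Lines avoiding $Z$ are dense, and linear dependence is a closed condition. It therefore suffices to treat a curve $\Gamma(t)=f(b+t\varphi)$ defined for all $t$.

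Suppose $E=\operatorname{span}\Gamma([t_0,t_1])$ has dimension at least four. Let $c<t_1$ be the largest time for which $\Gamma([t_0,c])$ spans at most three dimensions. Give the dual of $E$ the norm $\|r\|=\max_{[t_0,t_1]}|r^\top\Gamma|$. Its unit sphere is compact. Hence there is $c'\in(c,t_1]$ such that $|r^\top\Gamma(t)-r^\top\Gamma(c)|\le1/4$ for all $t\in[c,c']$ and all unit $r$.

Choose times in $[t_0,c]$ whose images form a basis of $\operatorname{span}\Gamma([t_0,c])$. Add at least one more time to obtain $s_1<s_2<s_3<s_4$ in $[t_0,c']$ with independent images. Choose a unit $r$ such that $r^\top\Gamma(s_i)$ vanishes at the basis times and has sign $(-1)^i$ at the added times. Then $r^\top\Gamma=0$ on $[t_0,c]$, so $|r^\top\Gamma|\le1/4$ on $[t_0,c']$.

By independence, a small perturbation of $r$ gives sign $(-1)^i$ at all four times. It keeps $|r^\top\Gamma|<1/2$ on $[s_1,s_4]$, and $|r^\top\Gamma(t)|>1/2$ for some $t$. If $r^\top\Gamma(t)>1/2$, then $[s_1,s_3]$ is a trap for $r$. Otherwise $[s_2,s_4]$ is a trap for $-r$. $\square$

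### A.2 Two classical lemmas

**Lemma 3** (Incidence). *Consider families of two-dimensional linear subspaces, and say that two subspaces meet if they share a nonzero vector.*

*(i) If the members of a family pairwise meet and together span at least four dimensions, they all share a nonzero vector.*

*(ii) If two families each span at least five dimensions, and every member of one meets every member of the other, then all members of both share a nonzero vector.*

*Proof.* (i) Take distinct members $P,P'$. Write $P\cap P'=\mathbb Ro$ and $E=P+P'$. Any member not containing $o$ lies in $E$. Some member $P''$ does not lie in $E$, so $P''\cap E=\mathbb Ro$. Every member inside $E$ meets $P''$, and hence also contains $o$.

(ii) If two members of the first family did not meet, their four-dimensional sum would contain the whole second family. So (i) gives a common vector $o$ for the first family. If a member $Q$ of the second family missed $o$, the first family would lie in $Q+\mathbb Ro$, which is impossible. $\square$

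The next lemma is a local form of the fundamental theorem of projective geometry. Subscripts denote directional derivatives.

**Lemma 4.** *Let $h$ be a smooth map whose Jacobian has rank at least three. If $h_v$ and $h_{vv}$ are dependent at every point and for every $v$, then $h$ is locally an affine map divided by an affine function.*

*Proof.* Fix a point, and choose coordinates $h^1,h^2$ with independent differentials. The identity $h^1_vh^2_{vv}=h^2_vh^1_{vv}$ between polynomials in $v$ shows that $h^1_v$ divides $h^1_{vv}$. Hence $h_{vv}=2a(v)h_v$ for a smooth one-form $a$, and $h_{uv}=a(u)h_v+a(v)h_u$.

Put $G(u,z)=\partial_za(u)-a(u)a(z)$. Differentiating gives
$$h_{uvz}=G(u,z)h_v+G(v,z)h_u+2\big[a(u)a(v)h_z+a(u)a(z)h_v+a(v)a(z)h_u\big].$$
This is symmetric in $v$ and $z$. Since $h_u,h_v,h_z$ are independent for generic directions, $G=0$. Thus $a$ is closed, and locally $a=-d\log\lambda$ for some $\lambda>0$. Now $G=0$ says that $\lambda_{uz}=0$, and the formula for $h_{uv}$ says that $(\lambda h)_{uv}=0$. $\square$

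### A.3 Proof of Theorem 1(a)

Let $U$ be a ball on which $f$ is smooth and has rank $K-1$. At $\theta\in U$ write
$$f(\theta+tv)=f(\theta)+tA(v)+t^2B(v)+t^3C(v)+O(t^4).$$
The maps $A,B,C$ take values in $\mathbb T=\{x:\mathbf 1^\top x=0\}$, and $A$ is onto $\mathbb T$.

Call $v$ *curved at $\theta$* if $A(v)$ and $B(v)$ are independent, and let $P_\theta(v)$ be their span. If one direction is curved at $\theta$, then generic directions are. By Lemma 1, for curved $v$,
$$\operatorname{span}f(\theta+\mathbb Rv)=\mathbb Rf(\theta)\oplus P_\theta(v).\tag{1}$$
We distinguish three cases.

**Case 1: at some $\theta\in U$, two of the subspaces $P_\theta(v)$ do not meet.** We show that $f$ is quadratic. Translate $\theta$ to $0$ and put $F=f-f(0)$. By (1), every curved $x\in\Omega$ satisfies
$$F(x)=\alpha(x)A(x)+\beta(x)B(x)\tag{2}$$
for some scalars $\alpha(x),\beta(x)$.

*Step 1: good lines.* Call a pair $(u,v)$ *good* if both of the following hold:

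- $A(u),A(v),B(u),B(v)$ span a four-dimensional space $E$.
- With $\Pi$ the orthogonal projection onto $E$, the curve $\Pi F(u+tv)$ spans at least three dimensions.

Good pairs form an open set. The first condition holds for generic $(u,v)$, by the assumption of this case.

For such a pair, write $\Pi F(\epsilon(u+tv))$ in the basis $A(u),A(v),B(u),B(v)$, and divide the four coordinates by $\epsilon,\epsilon,\epsilon^2,\epsilon^2$. As $\epsilon\to0$ they converge to
$$1,\qquad t,\qquad 1+ct,\qquad t^2+c't$$
for constants $c,c'$. These functions span three dimensions. Hence $(\epsilon u,\epsilon v)$ is good for all small $\epsilon>0$.

*Step 2: $F$ has degree at most two on a good line.* Let $x(t)=u+tv$ with $(u,v)$ good. The curve $\Pi F(x(t))$ lies in an affine plane and spans three dimensions, so this plane misses the origin. There are therefore linear functionals $\lambda_0\ne0$ and $\lambda_1$ on $E$ that equal $0$ and $1$, respectively, along the curve.

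Put $a_i(t)=\lambda_i\Pi A(x(t))$ and $b_i(t)=\lambda_i\Pi B(x(t))$. These polynomials have degree at most one and two, respectively. The coefficients of $a_0,b_0$ include the values of $\lambda_0$ on a basis of $E$, so $a_0$ and $b_0$ are not both zero.

For all but finitely many $t$, equation (2) applies and gives
$$\alpha a_0+\beta b_0=0,\qquad\alpha a_1+\beta b_1=1 .$$
With $D=a_1b_0-a_0b_1$, it follows that $D\alpha=b_0$ and $D\beta=-a_0$. Thus $D\not\equiv0$ and
$$F(x(t))=\frac{b_0(t)A(x(t))-a_0(t)B(x(t))}{D(t)} .$$
The numerator and denominator have degree at most three. Cancel their common factor. Since $F$ is bounded, the remaining denominator has no real root, so its degree is zero or two. Boundedness also shows that the numerator has no larger degree.

*Step 3: $F$ is rational.* Fix a generic $v\in\Omega$ and a $u$ satisfying the first condition of Step 1. For small $\epsilon$, Step 2 gives
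$$q_\epsilon(t)F(\epsilon u+tv)=p_\epsilon(t),$$
where both polynomials have degree at most two. Normalize the coefficient vector of $q_\epsilon$ to unit length. Then $p_\epsilon$ stays bounded, because $F$ is bounded.

A subsequential limit gives $q(t)F(tv)=p(t)$ with $q\ne0$. After cancelling powers of $t$ and rescaling, $q=1+c_1t+c_2t^2$. Comparing Taylor coefficients at $0$, and then setting $t=1$, yields
$$C(v)+c_1B(v)+c_2A(v)=0,\qquad(1+c_1+c_2)F(v)=(1+c_1)A(v)+B(v).$$
Since $A(v)$ and $B(v)$ are independent, the first equation determines $c_1,c_2$ as rational functions of $v$. The right side of the second equation is nonzero, so it determines $F(v)$. Thus $f$ agrees generically with a rational map.

*Step 4: the degree.* Write $f_a=q_a/q$ with $q=\sum_aq_a$, where the polynomials $q_a$ have no common factor and have maximal degree $k$. The common zeros of their degree-$k$ homogenizations have codimension at least two in complex projective space. A generic line misses these zeros, so the restriction to it is still in lowest terms and has degree $k$. Good pairs form an open set, so Step 2 gives $k\le2$.

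By boundedness, $q$ has no real root on a generic line. Hence it does not change sign, and we may take $q\ge0$. Then each $q_a=f_aq$ is nonnegative.

Finally, suppose $q(x)=0$ for some $x\in\Omega$. Every $q_a$ would then be a quadratic form centered at $x$. So $f$ would be constant on generic lines through $x$, and hence constant by continuity at $x$. This contradicts regularity, so $f$ is quadratic on all of $\Omega$.

In the two remaining cases we find a vector $o\ne0$ and an affine map $L$ such that
$$f(x)\in\operatorname{span}\{o,L(x)\}\quad\text{for generic }x.\tag{3}$$

**Case 2: Case 1 fails, but some point of $U$ has a curved direction.** Being curved is an open condition. We can therefore choose disjoint balls $U_1,U_2\subset U$ such that each line joining $\theta\in U_1$ to $\theta'\in U_2$ is curved at both points.

At each $\theta$ in these balls, the subspaces $P_\theta(v)$ pairwise meet and span $\mathbb T$, whose dimension is at least four. By Lemma 3(i) they share a vector $c_\theta\ne0$. Put $\Lambda_\theta=\operatorname{span}\{f(\theta),c_\theta\}$.

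By (1), $\Lambda_\theta$ and $\Lambda_{\theta'}$ both lie in the three-dimensional span of the image of the joining line, so they meet. Both families span $\mathbb R^K$, since $f$ has full rank. Lemma 3(ii) gives a vector $o\ne0$ common to all of them.

Consequently, on $U_1$ the vectors $f(\theta),A(v),B(v)$ are dependent modulo $o$. This holds for curved $v$, and then for all $v$ by continuity. View $f$ as a map into the projective space of $\mathbb R^K/\mathbb Ro$, and work in an affine chart near a point where it is defined. This map has rank $K-2\ge3$, so Lemma 4 applies. It gives an affine $L$ with $f(\theta)\in\operatorname{span}\{o,L(\theta)\}$ on an open set $U'\subset U_1$. In particular, $o$ and $L(U')$ span $\mathbb R^K$.

Choose $\theta_1,\theta_2\in U'$ with $o,L(\theta_1),L(\theta_2)$ independent. For generic $x$, the direction $x-\theta_i$ is curved at $\theta_i$, and $o,L(\theta_1),L(\theta_2),L(x)$ are independent. By (1), the span of the image of the line through $\theta_i$ and $x$ is already attained inside $U'$. Hence
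$$f(x)\in\operatorname{span}\{o,L(\theta_i),L(x)\},\qquad i=1,2 .$$
Intersecting these two spaces gives (3).

**Case 3: no point of $U$ has a curved direction.** By Lemma 4, on some ball $f$ is proportional to an affine map $L$ whose image spans $\mathbb R^K$. Let $V\subset\Omega$ be the open set where $f(x)$ and $L(x)$ are independent, and let $\Lambda_x$ be their span. The set $V$ is nonempty, because a bounded ratio of affine functions on $\mathbb R^m$ is constant.

Enlarge the ball about its center until it touches the closure of $V$. This gives an open ball $U^*$ disjoint from $V$ and a point $z\in\partial U^*\cap\overline V$. For every line $\ell\not\subset Z$ that meets $U^*$, we have $L(\ell)\subset\operatorname{span}f(\ell)$.

Suppose the line through distinct $x,y\in V$ meets $U^*$. The same is then true for all $x'$ near $x$ and $y'$ near $y$. By Lemma 1, $\Lambda_{x'}$ and $\Lambda_{y'}$ lie in a common three-dimensional space, so they meet. Lemma 3(ii) gives a vector common to all these subspaces. Up to scale, it is determined by the subspaces near $x$ alone, and likewise by those near $y$ alone.

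Now take any $y,\tilde y\in V$ off the tangent hyperplane of $U^*$ at $z$. For $x\in V$ close enough to $z$, both lines $xy$ and $x\tilde y$ meet $U^*$. So $y$ and $\tilde y$ determine the same vector $o$. By continuity, $o,L(y),f(y)$ are dependent throughout $V$. They are also dependent outside $V$. Since $o$ and $L(y)$ are generically independent, (3) follows.

**From (3) to the radial form.** Suppose $\mathbf 1^\top o=0$. Then $f=L/\mathbf 1^\top L$ modulo $o$. By boundedness $f$ is constant modulo $o$, contradicting regularity.

We may therefore scale $o$ so that $\mathbf 1^\top o=1$, and replace $L$ by $L-(\mathbf 1^\top L)o$. By (3) and continuity, $f-o$ is a multiple of $L$ wherever $L\ne0$. The image of $L$ spans $\mathbb T$, by regularity. If $L(x)=0$, approach $x$ along two directions on which $L$ takes independent values. This gives $f(x)=o$. Hence $f$ is radial. $\square$

### A.4 Proof of Theorem 1(b) and (c)

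**(b)** Let $w_0$ be a local maximizer of $J$ with value $\lambda$. The polynomial $\sum_a(r(a)-\lambda)q_a(b+\Phi w)$ has degree at most two, and it has local maximum value $0$ at $w_0$. It is therefore nonpositive everywhere, so $\sup J=\lambda$.

**(c), necessity.** The image of $L$ spans $\mathbb T$, so its linear part has rank at least three. Thus $\Omega'=\Omega\setminus\{L=0\}$ is connected, and $s$ is continuous on it.

A dense set of lines avoid $Z$ and $f^{-1}(o)$ and have $L$ spanning two dimensions. On such a line, $\rho=1/|s|$ is finite and $s$ has constant sign. Also $\rho\to\infty$ at both ends, since $f$ is bounded. For every affine $\ell$, the function $\ell(t)/\rho(t)$ is an expected reward up to a constant.

Suppose $\rho$ lies above one of its chords $\ell$ somewhere in $[t_1,t_2]$. Then $-\ell/\rho$ equals $-1$ at both ends, exceeds $-1$ somewhere inside, and is negative on the interval. Its supremum over the line is at least $0$, because either $\ell$ has a root or $\ell$ is constant and $\rho\to\infty$. This is a trap.

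So $1/|s|$ is convex on a dense set of lines. Passing to limits gives Jensen's inequality for every collinear triple in $\Omega'$ whose endpoints have $s\ne0$. The set $\{s\ne0\}$ is open and dense, so every point of $\Omega'$ lies between two such endpoints. Hence $s$ has no zero on $\Omega'$, and it has constant sign by connectedness.

**(c), sufficiency.** Write $J=r^\top o+\ell/\rho$, where $\ell$ is affine in $w$ and $\rho=1/s$. The last term is zero wherever $\ell$ is. Suppose $C$ is a trap, and let $\ell/\rho$ attain its maximum $\lambda$ over $C$ at $w_0$.

If $\lambda>0$, then $\ell-\lambda\rho$ is concave. It vanishes at $w_0$ and is positive at some better point. It is therefore positive at points arbitrarily close to $w_0$, a contradiction.

If $\lambda\le0$, then $\ell<0$ on $\partial C$ and hence on $C$. So $\ell-\lambda\rho$ is convex on $C$. It is negative on $\partial C$ and zero at $w_0$, again a contradiction. $\square$

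### A.5 Proof of Theorem 2

The stated functions are exactly the nonnegative polynomials of degree at most two. The proof of Theorem 1(b) shows that they are trap-free.

Conversely, freeze all but three logits at a point where $g>0$. The resulting line lies in the domain, and the proof of Lemma 1 applies to it. Hence $1$ and any three functions $t\mapsto g(b_i+\varphi_it)$ are dependent. So the space $W$ spanned by $1$ and all such functions has dimension at most three.

The space $W$ is closed under locally uniform limits and under affine substitutions. It therefore contains every mollification $G$ of $g$. Differentiating $G(b+\varphi t)$ in $\varphi$ at $0$ shows that $G^{(k)}(b)\,t^k\in W$ for all $k$ and $b$.

If $g$ were not a polynomial of degree at most two, some $G$ would have $G'''\not\equiv0$. Then $G'$ and $G''$ would also be nonzero, and $1,t,t^2,t^3$ would all lie in $W$. This is impossible. $\square$

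### A.6 Proof of Corollary 1

If $f$ is quadratic, put $x=(1,w)$ and write $q_a(b+\Phi w)=x^\top M_ax$ with $M_a\succeq0$. Let $M=\sum_aM_a$. Then $\pi_w(a)\le\operatorname{tr}(M^+M_a)$, and these traces sum to $\operatorname{rank}M\le d+1$.

If $f$ is radial, the policies span a space of dimension $k\le d+2$. Following Auerbach's argument, choose $\pi_1,\dots,\pi_k$ in their closure with maximal absolute determinant. By Cramer's rule, each policy is $\sum_ic_i\pi_i$ with $|c_i|\le1$. Thus $\sup_w\pi_w(a)\le\sum_i\pi_i(a)$, and the right side sums over $a$ to $k$. $\square$

## B Proofs for Section 4 (Escort Policy Gradient)

### B.1 One-state MDPs

*Proof of Theorem 3.* Let $Q=\sum_ar(a)\phi(a)\phi(a)^\top$, so that $0\preceq Q\preceq I$. Then $J(w)=w^\top Qw/\|w\|^2$, and the update is
$$w_{t+1}=\Big(I+\tfrac12\big(Q-J(w_t)I\big)\Big)w_t .$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $Q$, and put $\Delta_i=\lambda_1-\lambda_i$. Let $p_t(i)$ be the squared coordinates of $w_t/\|w_t\|$ in an eigenbasis. Each step multiplies $p_t(i)/p_t(1)$ by
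$$\Big(1-\frac{\Delta_i}{2+\lambda_1-J(w_t)}\Big)^2\le e^{-2\Delta_i/3}.$$
Since $\operatorname{gap}(w_t)=\sum_ip_t(i)\Delta_i$, Jensen's inequality gives
$$e^{2t\operatorname{gap}(w_t)/3}\le\sum_ip_t(i)\,e^{2t\Delta_i/3}\le\frac1{p_0(1)} .$$
A uniform unit vector satisfies $p_0(1)\ge\delta^2/d$ with probability at least $1-\delta$. $\square$

### B.2 The second-order inequality

*Proof of Lemma 2.* Let $\pi=\pi_w$, with advantage function $A^\pi$. Put $X_s=\sum_aA^\pi(s,a)\phi(s,a)\phi(s,a)^\top$, so that $w_s^\top X_sw_s=0$. For any initial distribution $\nu$, the performance difference lemma [1] gives
$$V^{\pi_{w'}}(\nu)-V^\pi(\nu)=H\sum_sd_\nu^{\pi_{w'}}(s)\,\frac{w_s'^\top X_sw_s'}{\|w_s'\|^2},\tag{4}$$
where $d_\nu^{\pi}$ is the normalized discounted state distribution. Hence $\operatorname{gap}(w)\le H\max_s\lambda_{\max}(X_s)$.

Fix $s$, and let $u$ be a unit top eigenvector of $X_s$, with eigenvalue $\lambda\ge0$. Replace $w_s$ by $w_s+tu$ and keep the other blocks fixed. By (4),
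$$J(t)-J(0)=h(t)\big(2t\,u^\top X_sw_s+t^2\lambda\big),\qquad h(t)=\frac{H\,d_\mu^{\pi_t}(s)}{\|w_s+tu\|^2}.$$
It follows that $J''(0)=2h(0)\lambda+2\frac{h'(0)}{h(0)}J'(0)$. Also $h(0)\ge\mu_{\min}$.

Decomposing at the first visit to $s$ gives $Hd_\mu^{\pi_t}(s)=c/(1-p(t))$. Here $c$ does not depend on $t$, and $p(t)\le\gamma$ is the discounted probability of returning to $s$. The function $p$ is the Rayleigh quotient of a matrix between $0$ and $I$, so $|p'(0)|\le2$. Thus $|h'(0)/h(0)|\le2H+2\le4H$, and
$$2\mu_{\min}\lambda\le\lambda_{\max}(\nabla^2J)+8H\|\nabla J\| .\qquad\square$$

### B.3 General MDPs

*Proof of Theorem 4.* We use the "improve or localize" argument for escaping saddle points [7]. Let $\mathcal W=\{w:\|w_s\|\ge1/2\text{ for all }s\}$.

**Smoothness.** We have $\pi_w(a|s)=\phi(s,a)^\top Y_s\phi(s,a)$, where $Y_s=w_sw_s^\top/\|w_s\|^2$. For symmetric $Y$, the sum $\sum_a|\phi^\top Y\phi|$ is at most the nuclear norm of $Y$. On $\mathcal W$, the first three derivatives of $Y_s$ along a unit direction have rank at most two and norm $O(1)$. So the corresponding derivatives of $\pi_w(\cdot|s)$ have $\ell_1$ norm $O(1)$.

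Differentiate $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$ and use $\|(I-\gamma P_\pi)^{-1}\|_\infty\le H$. This shows that $\|\nabla^2J\|$ and $\|\nabla^3J\|$ are at most $\beta=C_0H^4$ on $\mathcal W$, for an absolute constant $C_0\ge1$.

**Gradient estimates.** Sample $s\sim d_\mu^\pi$ by geometric stopping, and sample $a\sim\pi(\cdot|s)$. Let $\hat Q$ be the total reward of a further rollout of geometric length. It is unbiased for $Q^\pi(s,a)$ and has conditional second moment at most $2H^2$.

The REINFORCE estimate is $H\hat Q\,\nabla\log\pi(a|s)$. It is unbiased by the policy gradient theorem, since $\nabla\pi(a|s)=0$ whenever $\pi(a|s)=0$. The score equals $2\phi_\perp/\langle w_s,\phi\rangle$, where $\phi_\perp$ is the component of $\phi(s,a)$ orthogonal to $w_s$. Its second moment is therefore at most $4d/\|w_s\|^2$. So the estimate has second moment at most $32dH^4$ on $\mathcal W$.

Each step is orthogonal to every block $w_s$. Block norms cannot decrease, so the iterates and the segments between them stay in $\mathcal W$.

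**Parameters.** Let $n=Sd$, use step size $1/\beta$, and set
$$\kappa=\frac{\mu_{\min}\epsilon}{5H^2\beta},\qquad R=\frac{\delta\kappa^2}{10^5n},\qquad r_0=\frac{24\sqrt n\,R^2}{\kappa}\le\frac R2,$$
$$T=\Big\lceil\frac3R\Big\rceil,\qquad N=\Big\lceil\frac{128\,dH^4T}{\beta^2R^4}\Big\rceil,\qquad M=\Big\lceil\frac{256H}{\delta R^3}\Big\rceil .$$
Consider an epoch with normalized start $\bar w$, iterates $w_0,\dots,w_T$, and gradient errors $e_t$. The choice of $N$ gives $\mathbb E\sum_t\|e_t\|^2\le\beta^2R^4/4$.

**Escape.** Suppose $\operatorname{gap}(\bar w)>\epsilon$. We claim that, with probability at least $1/2$, some iterate is at distance more than $R$ from $\bar w$.

By Markov's inequality, all $\|e_t\|\le\beta R^2$ with probability at least $3/4$. Assume this event. By Lemma 2, either $\|\nabla J(\bar w)\|\ge\beta\kappa$, or $\nabla^2J(\bar w)$ has a unit eigenvector $u$ with eigenvalue $\lambda\ge\beta\kappa$.

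In the first case, $\|w_1-\bar w\|\ge\kappa-2r_0-R^2>R$.

In the second case, put $y_t=\langle u,w_t-\bar w\rangle+\langle u,\nabla J(\bar w)\rangle/\lambda$. The density of $y_0$ is at most $\sqrt n/r_0$. So the event $|y_0|<3R^2/\kappa$ has probability at most $1/4$, and we exclude it as well. While $\|w_t-\bar w\|\le R$, Taylor's theorem gives
$$|y_{t+1}|\ge(1+\kappa)|y_t|-2R^2\ge|y_t|+R^2,$$
where the last step holds by induction. If no iterate left the ball, we would get $|y_T-y_0|\ge TR^2\ge3R$. This exceeds its diameter, which proves the claim.

**Progress.** By smoothness,
$$J(w_{t+1})-J(w_t)\ge\frac\beta4\|w_{t+1}-w_t\|^2-\frac{\|e_t\|^2}{\beta}.$$
An escaping path has length at least $R/2$. By Cauchy–Schwarz, its first terms sum to at least $\beta R^2/(16T)\ge\beta R^3/64$. The perturbation has mean zero, so it costs at most $\beta r_0^2/2$ in expectation. Normalization does not change $J$. The expected gain of an epoch is therefore at least
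$$\frac{\beta R^3}{128}\Pr\big(\operatorname{gap}(\bar w)>\epsilon\big)-\frac{289\,n\beta R^4}{\kappa^2}.$$
The total gain is at most $H$. Averaging over the epochs bounds the failure probability by
$$\frac{128H}{M\beta R^3}+\frac{128\cdot289\,nR}{\kappa^2}\le\delta .$$
The number of trajectories is $MTN$, which is polynomial as claimed. $\square$

### B.4 Hardness

We use the Motzkin–Straus theorem [18] in two forms. Let a graph on $n$ vertices have edge set $\mathcal E$, adjacency matrix $\mathsf A$, clique number $\omega$ and independence number $\alpha$. Then
$$\max_{p\in\Delta_n}\sum_{ij\in\mathcal E}p_ip_j=\frac12\Big(1-\frac1\omega\Big),\qquad\min_{p\in\Delta_n}p^\top(I+\mathsf A)p=\frac1\alpha .$$

*Proof of Theorem 5(a).* Following Nesterov [19], put $w=(x,y)\in\mathbb R^n\times\mathbb R^{\mathcal E}$ and $\Theta(w)=\sum_{ij\in\mathcal E}x_ix_jy_{ij}$. Maximize over the direction of $y$, then over the direction of $x$, then over the two norms. This gives
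$$\max_{\|w\|\le1}|\Theta(w)|=\sqrt{\tfrac2{27}\,(1-1/\omega)} .$$
These values differ by at least $1/(8n^2)$ for distinct $\omega\le n$.

Let $G(z)=\mathbb E\,g\big(z+\zeta(U_1+\dots+U_4)\big)$, with $U_i$ independent and uniform on $[0,1]$. Then $G$ is $C^4$. For some rational $\zeta>0$ it is not a polynomial of degree at most two, since otherwise its limit $g$ would be one. Fix such a $\zeta$, and fix a rational $z_0$ with $G'''(z_0)\ne0$ and $G(z_0)>0$. The constants below depend only on these choices and on $g$.

Let $h=1/(C_1n^4)$ for a large integer $C_1$, and let $D=h^{-4}$. For each edge $ij$, each $\sigma\in\{\pm1\}^3$ and each $k\in[D]^4$, create an action with logit
$$z_0+h(\sigma_1x_i+\sigma_2x_j+\sigma_3y_{ij})+\zeta(k_1+\dots+k_4)/D$$
and reward $(1+\sigma_1\sigma_2\sigma_3)/2$. The instance has polynomial size, and $1/K\le h^4$.

Since $g$ is locally Lipschitz, averaging over $k$ replaces $g$ by $G$ with error $O(h^4)$. Summing over $\sigma$ with weights $\sigma_1\sigma_2\sigma_3$ cancels every Taylor term of order at most three, except $8h^3G'''(z_0)x_ix_jy_{ij}$. Hence, uniformly on the unit ball,
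$$2J(w)-1=\frac{h^3G'''(z_0)}{|\mathcal E|\,G(z_0)}\Big(\Theta(w)+O(|\mathcal E|h)\Big).$$
As $\Theta$ is odd, a $1/K$-optimal $w$ has $|\Theta(w)|$ within $O(1/(C_1n^2))$ of its maximum. For large $C_1$ this determines $\omega$. $\square$

*Proof of Theorem 5(b).* For each vertex $i$, create an action with logit $w_i$ and reward $1$. Let $k=\lceil n^{1/4}\rceil$. Create $k$ zero-reward actions for each of the following logits: the logit $0$, the logit $2w_i$ for each vertex, and the logit $w_i+w_j$ for each ordered adjacent pair.

Write $e^{w_i}=tp_i$ with $t>0$ and $p\in\Delta_n$. Then
$$\frac J{1-J}=\frac{t}{k\big(1+t^2\,p^\top(I+\mathsf A)p\big)},\qquad\text{so}\qquad\sup_w\frac J{1-J}=\frac{\sqrt\alpha}{2k}.$$
It is NP-hard to distinguish $\alpha\ge n^{0.9}$ from $\alpha\le n^{0.1}$ [22]. As $n$ grows, the supremum tends to infinity in the first case and to zero in the second. $\square$

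## C Proofs for Section 5 (Cross Entropy)

**Lemma 5.** *If a continuous $\psi:\mathbb R\to\mathbb R$ is neither convex nor concave, then some finite sum $\sum_i\psi(b_i+\varphi_it)$ has a trap.*

*Proof.* Let $\mathcal C$ be the closure, under locally uniform limits, of the convex cone generated by all constants and all functions $\psi(b+\varphi t)$. It is closed under affine substitutions. It contains a mollification $\Psi$ of $\psi$ whose second derivative takes both signs. In particular, $\Psi'$ and $\Psi'''$ are not identically zero.

The limits of $(\Psi(b\pm ht)-\Psi(b))/h$ as $h\downarrow0$ show that $\pm t\in\mathcal C$. Subtracting the linear Taylor term and dividing by $h^2$ then gives $\pm t^2\in\mathcal C$, using both signs of $\Psi''$. Subtracting the quadratic term as well and dividing by $h^3$ gives $\pm t^3\in\mathcal C$.

Thus $t^3-t\in\mathcal C$. It has the trap $[-1,0]$, which survives small uniform perturbations on $[-1,2]$. Approximate it, up to a constant, by a finite combination with positive rational weights. Clearing denominators gives the required sum. $\square$

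*Proof of Theorem 6.* If every $f_a$ is log-concave, the log-likelihood is concave and has no trap. Otherwise some $\psi(t)=\log f_a(\theta+tv)$ is not concave. It is nonconstant and bounded above, so it is not convex either. Lemma 5 then gives a data set with a trap.

Now let $f$ be entrywise. The softmax is log-concave. Conversely, suppose each $\log f_a$ is concave. It is constant on the line $\mathbb R\mathbf 1$. A finite concave function that is constant on one line is constant on every parallel line. So $f(\theta+t\mathbf 1)=f(\theta)$, which gives $g(z+t)/g(t)=g(z)/g(0)$. By continuity, $g$ is an exponential. $\square$

For Remark 2, take a line in $\Omega$ on which some $f_a$ is not constant. Its restriction $\psi$ is bounded, so it is neither convex nor concave. Up to scaling, the sum in Lemma 5 is the expected reward of a problem with $\gamma=0$, one state per term, reward $1$ for action $a$ only, and one shared weight.
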